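\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Sp}{\mathrm{Sp}}

\begin{document}

\title{Data Processing Determines the Possible Marginal\\ Alpha-Divergences up to a Sharp Factor of $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing two high-dimensional models by their marginal alpha-beta divergences produces a table, with a row for each subset of the variables and a column for each divergence. To interpret such a table, one should know which of its features are forced. We therefore ask which tables can occur. For a single column, the only linear law is monotonicity when $\alpha+\beta\le1$, and there is none beyond non-negativity when $\alpha+\beta>1$. Our main result treats all columns with $\alpha+\beta=1$ at once, including the Kullback-Leibler, Hellinger and chi-squared divergences. If every two rows of a table can occur together, then one pair of distributions reproduces the whole table within a factor of $e$, for any number of variables and all real $\alpha$. The constant $e$ is optimal. Consequently, marginal divergences obey linear inequalities that do not follow from data processing, but each does follow once it is weakened by a factor of $e$. Finally, for general $f$-divergences on $n$ variables, we show that the best factor is $2^{\Theta(n)}$.
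\end{abstract}

\section{Introduction}

A single number says little about how two high-dimensional distributions differ. Lee, Webb, Schmidt and Piatkowski~\cite{lee} therefore compute the $\alpha\beta$-divergence between the marginals $\pr_Z$ and $\qr_Z$ of two decomposable models, for any set of variables $Z$ and any parameters $(\alpha,\beta)$. In effect, their method fills in a table whose rows are the sets $Z$ and whose columns are the divergences. They use it to locate errors in a quantum processor, and find triples of qubits whose ranking contradicts the ranking of the pairs inside them.

This raises a question about the table itself. \emph{How do its entries constrain each other, and which tables can occur at all?}

Two constraints are evident. Each row must come from some pair of distributions. Also, if $Z\subseteq Z'$, the pair behind row $Z$ must be obtainable by processing the pair behind row $Z'$. These conditions say exactly that every two rows can occur together. However, the exponentially many rows must all come from the same two joint distributions, and this could impose much stronger restrictions.

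The goal of this work is to measure those further restrictions. We first settle the case of one column, for all $(\alpha,\beta)$ (Theorem~\ref{thm:single}). We then turn to the line $\alpha+\beta=1$, where the $\alpha\beta$-divergence is the $\alpha$-divergence $D_\alpha$. For every table $t$ that satisfies the two evident constraints, we construct $\pr$ and $\qr$ with
\[
 t(Z,\alpha)\;\le\; D_\alpha(\pr_Z\,\|\,\qr_Z)\;\le\; e\cdot t(Z,\alpha)
 \qquad\text{for all $Z$ and all }\alpha\in\mathbb R
\]
(Theorem~\ref{thm:upper}). No smaller constant works, even if the table may be rescaled and only finitely many columns are prescribed (Theorem~\ref{thm:sharp}). The existence of a constant depends on the divergences used: if all $f$-divergences are admitted as columns, the best factor grows exponentially with the number of variables (Theorem~\ref{thm:general}).

\section{Related Work}

The closest result is due to Ibinson, Linden and Winter~\cite{ilw}. Using secret sharing, they showed that monotonicity is the only general inequality among the Kullback-Leibler (KL) divergences of marginals. This describes one column of our table. A similar study of R\'enyi entropies of one fixed order appears in~\cite{lmw}. In contrast, Shannon entropy obeys inequalities beyond the evident ones~\cite{zy}. A single row of our table is described by the joint range of $f$-divergences~\cite{hv,gss}.

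Prescribing all rows and columns amounts to prescribing the laws of a likelihood-ratio martingale indexed by subsets. For a real time parameter, laws that increase in the convex order are always the laws of a martingale~\cite{kellerer}. Juillet~\cite{juillet} showed that this fails for partially ordered index sets. Brooks, Frankel and Kamenica~\cite{bfk} studied the corresponding problem for experiments on general state spaces, and found that the hierarchies on which it can always be solved are the forests. The failure of exact realization is thus known. To our knowledge, the size of that failure has not been bounded before.

Our construction stops a Brownian motion according to its running minimum and maximum, as does the embedding of Perkins~\cite{perkins}. The idea of matching many laws by ordered stopping times is used by Madan and Yor~\cite{my}. The constant $e$ enters as it does in the inequalities of Carleman and Knopp~\cite{hlp}, and the test pairs in our lower bound imitate their near-extremal functions.

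\section{Background and Notation}

A \emph{pair} $\ex=(\pr,\qr)$ consists of two distributions with the same finite support. We write $L=\pr/\qr$ for the likelihood ratio and $\E$ for expectation under $\qr$. A \emph{pair on $n$ variables} is a pair of laws for $(X_1,\dots,X_n)$, with arbitrary finite domains. For non-empty $Z\subseteq[n]$, its marginal pair is $(\pr_Z,\qr_Z)$, with likelihood ratio $L_Z$. For any divergence $D$, we abbreviate $D(\pr_Z\|\qr_Z)$ to $D(Z)$.

Every pair on $n$ variables is a marginal of two decomposable models on a star: take $X_0=(X_1,\dots,X_n)$ as the centre. Hence, with unrestricted domains and zero entries allowed, decomposability places no further condition on the tables below.

\subsection{Statistical Divergences}

\begin{definition}[$\alpha\beta$-divergence~\cite{cca}]
For $\alpha,\beta\in\mathbb R$, let $D^{\alpha,\beta}(\ex)=\sum_x d(\pr(x),\qr(x))$, where the sum is over the support and
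\begin{equation}\label{eq:ab}
 d(p,q)=\int_q^p\!\!\int_q^a a^{\alpha-1}b^{\beta-1}\,\mathrm db\,\mathrm da .
\end{equation}
\end{definition}

Evaluating the integral gives the five cases listed in~\cite{lee}. The function $d$ is homogeneous of degree $\alpha+\beta$.

A \emph{generator} is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$. Its $f$-divergence is $D_f(\ex)=\E f(L)$. Exchanging $\pr$ and $\qr$ replaces $f$ by $f^\diamond(y)=yf(1/y)$.

The $\alpha$-divergence $D_\alpha=D^{\alpha,1-\alpha}$ has the generator $f_\alpha$ given by $f_\alpha''(y)=y^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. We have $f_\alpha^\diamond=f_{1-\alpha}$. Up to constant factors, $\alpha=1/2,1,2$ give the squared Hellinger distance, the KL divergence and the chi-squared divergence. We also use the hockey-stick divergences $H_x(\ex)=\E(L-x)_+$ for $x\ge1$.

\subsection{Comparing Pairs}

\begin{definition}[Gap curve]
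The gap curve of a pair is
\[
 T(u)=\max\{\E[\phi\,(L-1)] : 0\le\phi\le1,\ \E\phi=u\},\qquad u\in[0,1].
\]
\end{definition}

The curve $T$ is concave and piecewise linear, with $T(0)=T(1)=0$, and $1+T'$ is the decreasing rearrangement of $L$ under $\qr$. Conversely, every such curve with slopes above $-1$ belongs to a pair. In particular,
\begin{equation}\label{eq:curve}
 D_f(\ex)=\int_0^1 f(1+T'(u))\,\mathrm du,\qquad H_x(\ex)=\max_u\,[\,T(u)-(x-1)u\,].
\end{equation}
Write $\ex_1\preceq\ex_2$ if $T_1\le T_2$. By Blackwell's theorem for two hypotheses~\cite{blackwell}, this holds if and only if one Markov kernel maps the two distributions of $\ex_2$ to those of $\ex_1$. It implies $D_f(\ex_1)\le D_f(\ex_2)$ for all generators. Pairs with the same gap curve are \emph{equivalent}.

The \emph{join} of finitely many pairs is the pair whose gap curve is the least concave majorant of theirs. By~\eqref{eq:curve}, its $H_x$ is the maximum of their $H_x$. Its largest likelihood ratio is the largest of theirs. The empty join has $\pr=\qr$.

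\begin{definition}[Consistent specification]
A consistent specification on $n$ variables assigns a pair $\ex_Z$ to every non-empty $Z\subseteq[n]$, such that $\ex_Z\preceq\ex_{Z'}$ whenever $Z\subseteq Z'$. Its table is $t(Z,\alpha)=D_\alpha(\ex_Z)$.
\end{definition}

The marginals of any pair on $n$ variables form a consistent specification. A row $t(Z,\cdot)$ determines all moments of the likelihood ratio, so it determines $\ex_Z$ up to equivalence.

\section{Previous Work: Secret Sharing}

We need two standard constructions. The first is additive secret sharing, which we use for the same purpose as~\cite{ilw}.

\begin{lemma}[Sharing]\label{lem:share}
Suppose we are given a pair of laws for variables $Y_S$, indexed by the non-empty sets $S\subseteq[n]$. Then there is a pair on $n$ variables whose marginal pair on each $Z$ is equivalent to the pair of laws of $(Y_S)_{S\subseteq Z}$.
\end{lemma}
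\begin{IEEEproof}
Regard each $Y_S$ as an element of a finite cyclic group. Independently for each $S$, choose shares $(Y_{S,i})_{i\in S}$ uniformly subject to having sum $Y_S$. Let $X_i=(Y_{S,i})_{S\ni i}$. Then $X_Z$ determines $(Y_S)_{S\subseteq Z}$. Conversely, a proper subset of the shares of $Y_S$ is uniform whatever the value of $Y_S$. Therefore $X_Z$ can be sampled from $(Y_S)_{S\subseteq Z}$ by the same kernel under both laws.
\end{IEEEproof}

The lemma shows that any two rows $Z,Z'$ of a consistent specification occur together exactly. If $Z\subset Z'$, draw $Y_{Z'}$ from $\ex_{Z'}$ and obtain $Y_Z$ from it by Blackwell's kernel. If the sets are incomparable, draw $Y_Z$ and $Y_{Z'}$ independently. In both cases let all other $Y_S$ be constant.

The second construction is the \emph{labelled mixture} of several pairs on $n$ variables. Under both laws, choose the $k$th pair with probability $w_k>0$, and append the label $k$ to every variable. By homogeneity,
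\begin{equation}\label{eq:mix}
 D^{\alpha,\beta}(Z)=\sum_k w_k^{\alpha+\beta}D^{\alpha,\beta}_{k}(Z),\qquad D_f(Z)=\sum_k w_kD_{f,k}(Z),
\end{equation}
where the index $k$ refers to the $k$th pair.

\section{Tables with One Divergence}

\begin{theorem}\label{thm:single}
Fix $n$, $\alpha$ and $\beta$. Let $\mathcal C$ be the closure of the set of vectors $(\lambda D^{\alpha,\beta}(Z))_Z$, over all $\lambda>0$ and all pairs on $n$ variables.
\begin{enumerate}
\item If $\alpha+\beta\le1$, then $\mathcal C$ consists of the non-negative vectors that are non-decreasing in $Z$.
\item If $\alpha+\beta>1$, then $\mathcal C$ consists of all non-negative vectors.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $s=\alpha+\beta$. Applying~\eqref{eq:mix} with equal weights and repeated components shows that $\mathcal C$ is a convex cone.

Let $s\le1$. In~\eqref{eq:ab}, substitute $a=\rho b$ if $p>q$, and $b=\rho a$ if $p<q$. This gives
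\[
 d(p,q)=\int_1^\infty\bigl[\rho^{\alpha-1}k(p/\rho,q)+\rho^{\beta-1}k(q/\rho,p)\bigr]\mathrm d\rho,
 \qquad k(x,y)=(x-y)_+\int_0^1\bigl(tx+(1-t)y\bigr)^{s-1}\mathrm dt .
\]
The first factor of $k$ is subadditive, and the second is positive and non-increasing in both arguments. Hence $k$ and $d$ are subadditive. Merging outcomes therefore cannot increase $D^{\alpha,\beta}$, which proves monotonicity.

Every non-negative monotone vector is a non-negative combination of indicators of upward closed families $\mathcal S$ of non-empty sets. Given $\mathcal S$, let $\mu$ be uniform on the indicator vectors in $\{0,1\}^n$ of the sets outside $\mathcal S$, including the empty set. Let $\nu$ be the point mass at $(1,\dots,1)$, and put
\[
 \pr=(1-2\eta)\mu+2\eta\nu,\qquad \qr=(1-\eta)\mu+\eta\nu .
\]
The all-ones value of $X_Z$ has $\mu$-probability zero exactly when $Z\in\mathcal S$. In that case it contributes $\eta^sd(2,1)$. Every value of positive $\mu$-probability contributes $O(\eta^2)$. Dividing by $\eta^sd(2,1)$ and letting $\eta\to0$ gives the indicator of $\mathcal S$.

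Now let $s>1$, and fix $S$. Let the variables in $S$ be additive shares of a bit that has different laws under $\pr$ and $\qr$. Let all other variables be independent and uniform on $M$ values. Then $D^{\alpha,\beta}(Z)=0$ unless $Z\supseteq S$, in which case it equals $M^{(1-s)|Z\setminus S|}D^{\alpha,\beta}(S)$. Letting $M\to\infty$ shows that $\mathcal C$ contains the unit vector at $S$.
\end{IEEEproof}

\section{Tables with All Alpha-Divergences}

Theorem~\ref{thm:single} may use a different pair for each column. We now require one pair to serve all columns on the line $\alpha+\beta=1$. The cost of our construction will be an integral along the gap curve, so we bound that integral first.

\subsection{An Integral Inequality}

\begin{definition}[Tame function]
A convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ is tame if there is a continuously differentiable $\psi\ge g$ on $[0,\infty)$ such that, for all $B>0$ and $z\in\mathbb R$,
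\begin{equation}\label{eq:tame}
 z\,\frac{g(B)}{B}+\psi(B)+\psi'(B)(z-B)\;\le\; e\,g(z_+).
\end{equation}
A generator $f$ is tame if both $z\mapsto f(1+z)$ and $z\mapsto f^\diamond(1+z)$ are tame.
\end{definition}

\begin{lemma}\label{lem:tame}
Every $f_\alpha$ is tame. So are the generators of the Jensen-Shannon divergence and of the total variation distance.
\end{lemma}
\begin{IEEEproof}
We treat two classes of functions $g$. In both, $\psi'\ge0$, so the left side of~\eqref{eq:tame} is continuous and non-decreasing in $z$. It therefore suffices to consider $z>0$.

\emph{Case 1: $g'$ is continuous, non-negative and concave.} Put $\psi(B)=e\,g(w)$, where $w=B/\sqrt e$. Concavity and $g'(0)\ge0$ give $\psi'(B)=\sqrt e\,g'(w)\ge g'(B)$, so $\psi\ge g$. By Jensen's inequality, the monotonicity of $g'$, and $e-\sqrt e>1$,
\[
 g(B)/B\le g'(B/2)\le g'(w)\le(e-\sqrt e)\,g'(w).
\]
The left side of~\eqref{eq:tame} is thus at most $e\,[g(w)+g'(w)(z-w)]$. By convexity this is at most $e\,g(z)$.

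\emph{Case 2: $G(v)=v\,g(1/v)$ is positive and log-convex, and $g$ is smooth.} Put $\psi=g$, $v=1/z$ and $w=1/B$. Since $G(w)=g(B)/B$ and $G'(w)=g(B)-Bg'(B)$, the left side of~\eqref{eq:tame} equals
\[
 z\,G(w)(2+t),\qquad\text{where } t=\frac{G'(w)}{G(w)}(v-w).
\]
Now $2+t\le e^{1+t}$, and log-convexity gives $G(w)e^t\le G(v)$. The left side is therefore at most $e\,zG(v)=e\,g(z)$.

Let $g(z)=f_\alpha(1+z)$. For $\alpha\le2$, Case 1 applies. For $\alpha>2$, equation~\eqref{eq:ab} gives
\[
 G(v)=d(v+1,v)=\iint_{0<b<a<1}(v+a)^{\alpha-1}(v+b)^{-\alpha}\,\mathrm db\,\mathrm da .
\]
The logarithm of the integrand has second derivative $\alpha/(v+b)^2-(\alpha-1)/(v+a)^2>0$ in $v$. Integrals of log-convex functions are log-convex, so Case 2 applies. As $f_\alpha^\diamond=f_{1-\alpha}$, every $f_\alpha$ is tame.

The Jensen-Shannon generator has $f''(y)=1/(2y(1+y))$, and the total variation generator is $|y-1|/2$. Both satisfy $f^\diamond=f$ and fall under Case 1.
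\end{IEEEproof}

\begin{lemma}\label{lem:integral}
Let $g$ be tame, let $T\not\equiv0$ be a gap curve, and put $B(u)=T(u)/u$. Then
\begin{equation}\label{eq:integral}
 \int_0^1\Bigl[u+(1-u)\frac{T'}{B}\Bigr]g(B)\,\mathrm du\;\le\; e\int_0^1 g\bigl((T')_+\bigr)\,\mathrm du .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $B$ is constant near $0$ and Lipschitz on $[0,1]$, and $uB'=T'-B$. Add the derivative of $u(1-u)\psi(B(u))$ to the integrand on the left. This does not change the integral, and the integrand becomes
\[
 (1-u)\Bigl[T'\,\frac{g(B)}B+\psi(B)+\psi'(B)(T'-B)\Bigr]+u\,[\,g(B)-\psi(B)\,].
\]
By~\eqref{eq:tame} and $\psi\ge g$, this is at most $e\,g((T')_+)$.
\end{IEEEproof}

\subsection{Realizing a Consistent Specification}

Each point of a gap curve describes a test with two outcomes. We run the tests of all rows on one Brownian path, and reveal to each set $Z$ the results of the tests that belong to its subsets.

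\begin{theorem}\label{thm:upper}
For every consistent specification on $n$ variables, there is a pair on $n$ variables such that, for every $Z$, we have $\ex_Z\preceq(\pr_Z,\qr_Z)$ and
\[
 D_f(\ex_Z)\le D_f(Z)\le e\,D_f(\ex_Z)\qquad\text{for every tame generator } f.
\]
In particular, this holds for all $\alpha$-divergences simultaneously.
\end{theorem}
\begin{IEEEproof}
\emph{Construction.} Let $T_Z$ be the gap curve of $\ex_Z$. Choose $A^*\in(0,1)$ and $B^*>0$ so that all slopes of all these curves lie in $(-A^*,B^*)$. Under a measure $\qr$, let $W$ be a Brownian motion started at $0$, and let $\sigma$ be its exit time from this interval. Put $\mathrm d\pr=(1+W_\sigma)\,\mathrm d\qr$. By optional stopping, the likelihood ratio of the path up to any stopping time $\tau\le\sigma$ is $1+W_\tau$.

For $u\in(0,1)$, define
\[
 A_Z(u)=\frac{T_Z(u)}{1-u},\qquad B_Z(u)=\frac{T_Z(u)}{u},
\]
and let $\tau_{Z,u}$ be the first time at which $W$ hits $-A_Z(u)$ or $B_Z(u)$. Both levels are averages of slopes of $T_Z$, so $\tau_{Z,u}\le\sigma$. Consistency gives
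\begin{equation}\label{eq:nested}
 \tau_{S,u}\le\tau_{Z,u}\qquad\text{whenever } S\subseteq Z .
\end{equation}
Let $\mathcal U\subset(0,1)$ be a finite set containing all breakpoints of all the curves. Put $Y_S=(W_{\tau_{S,u}})_{u\in\mathcal U}$. These variables take finitely many values, and their two joint laws have the same support. Apply Lemma~\ref{lem:share} to them.

Fix $Z$ and drop it from the notation $T,A,B$. If $T\equiv0$, all $Y_S$ with $S\subseteq Z$ are constant and there is nothing to prove. Otherwise $T>0$ on $(0,1)$.

\emph{Lower bound.} For $u\in\mathcal U$, the event $\{W_{\tau_{Z,u}}=B(u)\}$ has $\qr$-probability $A/(A+B)=u$ and $\pr$-probability $u(1+B)=u+T(u)$. So the gap curve of $(\pr_Z,\qr_Z)$ is at least $T$ at every breakpoint of $T$. By concavity it is at least $T$ everywhere, that is, $\ex_Z\preceq(\pr_Z,\qr_Z)$.

\emph{Upper bound.} Take any grid $0<u_1<\dots<u_k<1$ that contains $\mathcal U$. Write $A_i,B_i,\tau_i$ for $A(u_i),B(u_i),\tau_{Z,u_i}$, and put $\tau=\max_i\tau_i$. By~\eqref{eq:nested}, the path up to $\tau$ determines $(Y_S)_{S\subseteq Z}$. Jensen's inequality gives
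\begin{equation}\label{eq:jensen}
 D_f(Z)\le\E f(1+W_\tau).
\end{equation}
Since $T$ is concave, $A$ is non-decreasing and $B$ is non-increasing. Hence $\tau_j\ge\tau_i\wedge\tau_l$ for $i<j<l$. For each $t$, the indices $i$ with $\tau_i>t$ are therefore consecutive, so
\[
 \mathbf 1\{\tau>t\}=\sum_{i=1}^k\mathbf 1\{\tau_i>t\}-\sum_{i=2}^k\mathbf 1\{\tau_{i-1}\wedge\tau_i>t\}.
\]
The same identity then holds for the point masses at these times. Thus, for any function $\varphi$,
\begin{equation}\label{eq:incl}
 \varphi(W_\tau)=\sum_{i=1}^k\varphi(W_{\tau_i})-\sum_{i=2}^k\varphi(W_{\tau_{i-1}\wedge\tau_i}).
\end{equation}
Here $\tau_{i-1}\wedge\tau_i$ is the exit time from $(-A_{i-1},B_i)$. Put $g(z)=f(1+z)$ and $\varphi(z)=g(z_+)$. Taking expectations gives
\[
 \E[f(1+W_\tau);\,W_\tau>0]=u_1g(B_1)+\sum_{i=2}^k g(B_i)\Bigl[\frac{A_i}{A_i+B_i}-\frac{A_{i-1}}{A_{i-1}+B_i}\Bigr].
\]
The functions $A$ and $B$ extend to Lipschitz functions on $[0,1]$, and $A+B$ is bounded away from $0$. As the mesh of the grid in $[0,1]$ tends to zero, the last expression tends to
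\[
 \int_0^1\frac{g(B)\,B\,A'}{(A+B)^2}\,\mathrm du .
\]
We have $A+B=B/(1-u)$, $A'=(T'+A)/(1-u)$ and $(1-u)A=uB$. So this integral is the left side of~\eqref{eq:integral}. By Lemma~\ref{lem:integral}, it is at most $e$ times the part of $D_f(\ex_Z)$ contributed by likelihood ratios above $1$.

For the part $W_\tau<0$, exchange the two distributions of $\ex_Z$. Passing to complementary tests shows that the new gap curve takes the value $T(u)$ at $u^\diamond=1-u-T(u)$. The map $u\mapsto u^\diamond$ is a decreasing homeomorphism of $[0,1]$. It turns the interval of likelihood ratios $(a,b)=(1-A,1+B)$ into $(1/b,1/a)$. For any $0<a<1<b$,
\[
 \frac{b-1}{b-a}\,f(a)=\frac{1-1/b}{1/a-1/b}\,f^\diamond(1/a).
\]
Thus the contribution of the lower exit from $(a,b)$ for $f$ equals that of the upper exit from $(1/b,1/a)$ for $f^\diamond$. Apply this to each term of~\eqref{eq:incl}. It shows that $\E[f(1+W_\tau);W_\tau<0]$ is the sum just treated, formed for the exchanged pair, the generator $f^\diamond$ and the grid $\{u_i^\diamond\}$. Its limit is therefore at most $e$ times the part of $D_f(\ex_Z)$ contributed by likelihood ratios below $1$. Adding the two parts in~\eqref{eq:jensen} completes the proof.
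\end{IEEEproof}

\subsection{Optimality of the Constant}

\begin{theorem}\label{thm:sharp}
For every $K\in(1,e)$, there are a consistent specification with a strictly positive table and a finite set $\mathcal A\subset[2,\infty)$ such that no pair and no $\lambda>0$ satisfy
\begin{equation}\label{eq:approx}
 \lambda D_\alpha(\ex_Z)\le D_\alpha(Z)\le K\lambda D_\alpha(\ex_Z)\qquad\text{for all $Z$ and all }\alpha\in\mathcal A .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

We can restate the last two theorems in terms of linear laws. Consider an inequality with finitely many non-negative coefficients,
\begin{equation}\label{eq:law}
 \sum_{Z,\alpha}a_{Z,\alpha}\,t(Z,\alpha)\;\le\;\sum_{Z,\alpha}b_{Z,\alpha}\,t(Z,\alpha).
\end{equation}
Call it \emph{valid} if it holds for the table of every pair on $n$ variables. Say that it \emph{follows from data processing} if it holds for the table of every consistent specification. This second class includes all linear inequalities between the $\alpha$-divergences of a single pair.

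\begin{corollary}
Every valid inequality follows from data processing after its right side is multiplied by $e$. This statement is false for every smaller constant.
\end{corollary}
\begin{IEEEproof}
For the first claim, apply the valid inequality to the pair from Theorem~\ref{thm:upper}.

For the second, take $K$, $\mathcal A$ and the table $t$ from Theorem~\ref{thm:sharp}. By~\eqref{eq:mix}, the positive multiples of tables of pairs, restricted to $\mathcal A$, form a convex cone. This cone misses the open box with sides $(t(Z,\alpha),Kt(Z,\alpha))$. So some non-zero linear functional $c$ is non-negative on the cone and non-positive on the box. Let $b$ and $a$ be the positive and negative parts of $c$. Then~\eqref{eq:law} is valid, while $a\cdot t\ge K\,b\cdot t$. Since $c\ne0$ and $t$ is strictly positive, $a\cdot t>0$. No constant below $K$ can therefore work, and $K$ may be arbitrarily close to $e$.
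\end{IEEEproof}

\section{Tables with All $f$-Divergences}

One might expect Theorem~\ref{thm:upper} to extend to every generator, perhaps with a larger constant. In fact, the elementary bound $2^n$ then has the correct form.

\begin{theorem}\label{thm:general}
For every consistent specification on $n$ variables, some pair satisfies $2^{-n}D_f(\ex_Z)\le D_f(Z)\le D_f(\ex_Z)$ for all $Z$ and all generators $f$. Conversely, for every sufficiently large $n$ there is a consistent specification with the following property. If a pair and $\lambda>0$ satisfy
\begin{equation}\label{eq:hockey}
 \lambda H_x(\ex_Z)\le H_x(Z)\le K\lambda H_x(\ex_Z)\qquad\text{for all $Z$ and all }x\ge1,
\end{equation}
then $K\ge2^{n/90}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\section{Conclusion}

We asked which tables of marginal divergences can occur. For the $\alpha$-divergences, checking two rows at a time answers this up to a factor of $e$, however many variables there are, and that factor is optimal. Further linear laws exist, but none improves on data processing by more than this factor. For general $f$-divergences, pairwise checks can be wrong by an exponential factor.

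Our results have some restrictions. The constructions use large domains, so models with both small domains and small treewidth may obey further laws. The proof of optimality uses many variables and large values of $\alpha$, and it obtains the new inequalities by separation without listing their coefficients. We do not know the best constant for a fixed short list of columns, such as KL and Hellinger. Tables of conditional divergences, and tables with several columns off the line $\alpha+\beta=1$, also remain to be described.

\appendices

\section{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}

For $0<p\le1/4$ and $b\in[2,3]$, the \emph{spike} $\Sp(p,b)$ is the pair with $\qr=(p,1-p)$ and $\pr=(pb,1-pb)$. Its gap curve has one breakpoint, at $(p,p(b-1))$. For $\alpha\ge2$, put
\[
 F_\alpha(y)=\alpha(\alpha-1)f_\alpha(y)=y^\alpha-1-\alpha(y-1).
\]
Then $\E F_\alpha(L)=\E L^\alpha-1$, and $F_\alpha(y)\le y^\alpha$ for $y\ge1$. Also, $F_\alpha(y)/y^\alpha\to1$ uniformly on $y\ge2$ as $\alpha\to\infty$.

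The idea is that each spike forces an event of a certain mass and likelihood ratio. On some short range of ratios these events hardly vary. Their differences then reveal more than the specification allows.

\subsection{The Specification}

For integers $m\ge2$ and $J\ge1$, put $\rho=1-1/m$ and
\[
 R=\frac{1+J/m}{\rho^{m-2}J/m+1/\rho}.
\]
As $J\to\infty$ we have $R\to\rho^{2-m}$, which tends to $e$ as $m\to\infty$. Fix $m$, $J$ and $\delta\in(0,1)$ with $(1-\delta)^2R>K$. Let $p_j=\rho^j/4$ for $0\le j\le J$. Choose an integer $\ell$ so large that
\[
 \varepsilon=13(J+1)(J+2)/\ell\qquad\text{satisfies}\qquad(J+1)\varepsilon\le\delta p_J .
\]
Take a half-open root interval centred at $\log(5/2)$. Divide it recursively into $J+2$ equal half-open parts, down to depth $\ell$. Let $\Gamma$ be the set of left endpoints at depth $\ell$. For an interval $I$ of depth less than $\ell$, define $x$ and $h$ by writing its children as
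\[
 I_i=[x+ih,\;x+(i+1)h),\qquad i=-1,0,\dots,J .
\]
Put $\alpha_I=h^{-1}\log(1/\rho)$, and define a pair $\mathcal G_I$ with the following outcomes:
\begin{itemize}
\item for $0\le j<J$, an outcome $j$ with $\qr$-mass $p_j-p_{j+1}$ and $\log L=x+(j-m+2)h$;
\item an outcome $J$ with $\qr$-mass $p_J$ and $\log L=x+(J+1)h$;
\item one outcome carrying the remaining mass of both distributions.
\end{itemize}
We take the root interval so short that it lies in $[\log2,\log3]$ and, for every $I$, the outcomes $0,\dots,J$ have $L\in[2,3]$, $\alpha_I\ge2$, and $F_{\alpha_I}(y)\ge(1-\delta)y^{\alpha_I}$ for $y\ge2$. The remaining outcome then has $0<L<1$. Since $e^{\alpha_Ih}=1/\rho$, the pair $\mathcal G_I$ satisfies
\begin{equation}\label{eq:target}
 \E F_{\alpha_I}(L)\le\tfrac14e^{\alpha_Ix}\bigl(\rho^{m-2}J/m+1/\rho\bigr).
\end{equation}
The event $\{j,\dots,J\}$ has $\qr$-mass $p_j$, and the conditional mean of $\log L$ on it is $x+(j+1)h$. This follows by downward induction from $(1-\rho)(j-m+2)+\rho(j+2)=j+1$. By Jensen's inequality, its $\pr$-mass is at least $p_je^{x+(j+1)h}$. Concavity of the gap curve then gives
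\begin{equation}\label{eq:below}
 \Sp(p_j,e^y)\preceq\mathcal G_I\qquad\text{for } y\in I_{-1}\cup I_j .
\end{equation}

Take one variable for each pair $\mathcal G_I$. Take also one variable $(j,y)$ for each spike $\Sp(p_j,e^y)$, where $0\le j\le J$ and $y\in\Gamma$. Let $\ex_Z$ be the join of the pairs belonging to the variables in $Z$. This specification is consistent, its table is strictly positive, and all its likelihood ratios are at most $3$.

Suppose that, for every integer $r\ge2$, some pair and some $\lambda=\lambda_r$ satisfy~\eqref{eq:approx} with $\mathcal A=\{\alpha_I\}_I\cup\{2,\dots,r\}$. We derive a contradiction. All asymptotic notation refers to $r\to\infty$, with the finite specification fixed. From now on, $\pr$, $\qr$ and $\E$ refer to the $r$th pair. The case $\alpha=2$ gives
\begin{equation}\label{eq:chi}
 \E(L_Z-1)^2\le4K\lambda\le12\lambda\qquad\text{for all } Z.
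\end{equation}

\subsection{Events Forced by the Spikes}

Suppose the likelihood ratios of $\ex_Z$ are at most $b\in[2,3]$. For fixed $\gamma\ge1$ and $\eta>0$, and large $r$, the upper bound at $\alpha=r$ gives
\begin{equation}\label{eq:tail}
 \E[L_Z^\gamma;\,L_Z>b+\eta]\le2(b+\eta)^{\gamma-r}\,\E F_r(L_Z)\le2K\lambda(b+\eta)^{\gamma-r}b^r=o(\lambda).
\end{equation}
By~\eqref{eq:chi}, $\qr(L_Z>b)\le12\lambda$. So $\E(L_Z-b)_+\le12\eta\lambda+o(\lambda)$ for every $\eta>0$, and hence
\begin{equation}\label{eq:cap}
 \E(L_Z-b)_+=o(\lambda).
\end{equation}

Now let $L$ be the likelihood ratio of the single variable $(j,y)$, and let $b=e^y$. Fix $\eta\in(0,1)$, $\eta'>0$ and an integer $\gamma\ge2$. Taylor's theorem gives $F_\gamma(z)\le\gamma^2(b-\eta)^\gamma(z-1)^2$ for $0<z\le b-\eta$. The lower bound at $\alpha=\gamma$, together with~\eqref{eq:chi} and~\eqref{eq:tail}, yields
\[
 \lambda p_jF_\gamma(b)\le\E F_\gamma(L)\le12\lambda\gamma^2(b-\eta)^\gamma+(b+\eta')^\gamma\,\qr(L>b-\eta)+o(\lambda).
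\]
Let $r\to\infty$, then $\eta'\to0$, and then $\gamma\to\infty$. We obtain $\liminf_r\qr(L>b-\eta)/\lambda\ge p_j$. So if $\eta_r\to0$ slowly enough, the event $E_{j,y}=\{L>b-\eta_r\}$ satisfies
\begin{equation}\label{eq:mass}
 \qr(E_{j,y})\ge\lambda p_j-o(\lambda),\qquad \pr(E_{j,y})\ge e^y\qr(E_{j,y})-o(\lambda).
\end{equation}
The second bound uses $\qr(E_{j,y})=O(\lambda)$, which follows from~\eqref{eq:chi}.

Let $Z_y$ be the set of all spike variables $(j',y')$ with $y'\le y$. The likelihood ratios of $\ex_{Z_y}$ are at most $e^y$. Let $G\subseteq E_{j,y}$ be any event determined by $X_{Z_y}$. By~\eqref{eq:cap}, $\pr(E_{j,y}\setminus G)\le e^y\qr(E_{j,y}\setminus G)+o(\lambda)$. Subtracting this from~\eqref{eq:mass} gives, uniformly in $G$,
\begin{equation}\label{eq:sub}
 \pr(G)\ge e^y\qr(G)-o(\lambda).
\end{equation}

\subsection{A Stable Interval}

Put $U_j(I)=\bigcup_{y\in I\cap\Gamma}E_{j,y}$. Split this event according to the least $y\in I\cap\Gamma$ for which $E_{j,y}$ occurs. Inequality~\eqref{eq:sub} applies to each piece, so $\pr(U_j(I))\ge2\qr(U_j(I))-o(\lambda)$. On the other hand, \eqref{eq:chi} and the Cauchy-Schwarz inequality give $\pr(U)-\qr(U)\le\sqrt{12\lambda\qr(U)}$ for every event $U$. Hence $\qr(U_j(I))\le13\lambda$ for large $r$.

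Let $a(I)=\sum_j\qr(U_j(I))$. Its average over the intervals of a given depth lies in $[0,13(J+1)\lambda]$ and does not increase with the depth. Between some two consecutive depths it therefore drops by at most $13(J+1)\lambda/\ell$. So some interval $I$ has $\sum_{i=-1}^J(a(I)-a(I_i))\le\varepsilon\lambda$. For this interval,
\begin{equation}\label{eq:stable}
 \qr\bigl(U_j(I)\setminus U_j(I_i)\bigr)\le\varepsilon\lambda\qquad\text{for all } i,j .
\end{equation}
Define
\[
 V_j=U_j(I_{-1})\setminus\bigcup_{i>j}U_i(I_{-1}),\qquad G_j=V_j\cap U_j(I_j).
\]
The events $V_j$ are disjoint, and $\bigcup_{i\ge j}V_i\supseteq U_j(I_{-1})$. By~\eqref{eq:stable}, $\qr(V_j\setminus G_j)\le\varepsilon\lambda$. With~\eqref{eq:mass} and the choice of $\ell$, we obtain
\begin{equation}\label{eq:tails}
 \sum_{i\ge j}\qr(G_i)\ge(1-\delta)\lambda p_j-o(\lambda).
\end{equation}
Next, split $G_j$ according to the least $y\in I_j\cap\Gamma$ for which $E_{j,y}$ occurs. Since $I_{-1}$ lies to the left of $I_j$, each piece is determined by $X_{Z_y}$. So~\eqref{eq:sub} gives $\pr(G_j)\ge b_j\qr(G_j)-o(\lambda)$, where $b_j=e^{x+jh}$.

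Finally, let $Z$ consist of the variable for $\mathcal G_I$ and all variables $(j,y)$ with $y\in I_{-1}\cup I_j$. By~\eqref{eq:below}, $\ex_Z$ is equivalent to $\mathcal G_I$. The disjoint events $G_j$ are all determined by $X_Z$. Put $\alpha=\alpha_I$. Bound $F_\alpha$ from below by its tangent at $b_j$ on $G_j$, and by $0$ outside these events. Summation by parts and~\eqref{eq:tails} then give
\begin{align*}
 \E F_\alpha(L_Z)&\ge\sum_jF_\alpha(b_j)\,\qr(G_j)-o(\lambda)
 \ge(1-\delta)e^{\alpha x}\sum_j\rho^{-j}\qr(G_j)-o(\lambda)\\
 &\ge(1-\delta)^2\lambda e^{\alpha x}\Bigl(p_0+\sum_{j=1}^J(\rho^{-j}-\rho^{1-j})p_j\Bigr)-o(\lambda)
 =(1-\delta)^2\,\frac{\lambda e^{\alpha x}}4\Bigl(1+\frac Jm\Bigr)-o(\lambda).
\end{align*}
The interval $I$ may depend on $r$, but there are only finitely many choices. Comparing with~\eqref{eq:target} and~\eqref{eq:approx} gives $K\ge(1-\delta)^2R-o(1)$, a contradiction.

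\section{Proof for Theorem~\ref{thm:general}}\label{app:general}

For each non-empty $S$, apply Lemma~\ref{lem:share} with $Y_S$ drawn from $\ex_S$ and all other variables constant. The labelled mixture of these pairs with equal weights has
\[
 D_f(Z)=\frac1{2^n-1}\sum_{\emptyset\ne S\subseteq Z}D_f(\ex_S).
\]
The first claim now follows from consistency.

\subsection{The Specification}

Let $N=\lfloor2^{n/44}\rfloor$. We use sets $R_1,\dots,R_N,C_1,\dots,C_N\subseteq[n]$ such that, for any four of them, all $16$ intersections of the sets or their complements are non-empty. Such families go back to~\cite{ks}. Uniformly random sets fail with probability at most $16(2N)^4(15/16)^n$, which is less than $1$ for large $n$.

Call $S_{j,w}=R_j\cap C_w$ a \emph{cell}. For $v\ne w$, the intersection property implies the following:
\begin{itemize}
\item $S_{j,w}$ contains no other cell;
\item $R_j$ contains only the cells $S_{j,\cdot}$;
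\item $S_{j,w}\cup C_v$ contains only $S_{j,w}$ and the cells $S_{\cdot,v}$;
\item $C_v\cup C_w$ contains only the cells $S_{\cdot,v}$ and $S_{\cdot,w}$.
\end{itemize}
Define
\[
 p_j=N^{-2j},\qquad \delta=p_N/N,\qquad x_w=2+(w-1)/N,\qquad b_{j,w}=x_w+\delta/p_j\in(x_w,x_{w+1}].
\]
Let $\ex_Z$ be the join of the spikes $\Sp(p_j,b_{j,w})$, as defined in Appendix~\ref{app:sharp}, over all cells $S_{j,w}\subseteq Z$. This specification is consistent, and
\[
 H_x(\ex_Z)=\max_{S_{j,w}\subseteq Z}p_j(b_{j,w}-x)_+ .
\]
Suppose that~\eqref{eq:hockey} holds with $N>288K^2$. It suffices to derive a contradiction, since $\sqrt{N/288}\ge2^{n/90}$ for large $n$.

\subsection{Overlapping Events}

Applying~\eqref{eq:hockey} to $S_{j,w}$ at $x=b_{j,w}$ shows that $L_{S_{j,w}}\le b_{j,w}$. Let $E_{j,w}$ be the event on which equality holds. Taking $x$ just below $b_{j,w}$ gives $\lambda p_j\le\qr(E_{j,w})\le K\lambda p_j$. Therefore
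\[
 2\lambda p_j\le\pr(E_{j,w})\le3K\lambda p_j .
\]
Let $V_j=\{L_{R_j}>3/2\}$. Since $y\le3(y-1)$ for $y\ge3/2$, we have $\pr(V_j)\le3H_1(R_j)\le6K\lambda p_j$. The event $E_{j,w}$ is determined by $X_{R_j}$, so
\[
 \pr(E_{j,w}\setminus V_j)\le\tfrac32\qr(E_{j,w})\le\tfrac34\pr(E_{j,w}).
\]
Hence $\pr(E_{j,w}\cap V_j)\ge\lambda p_j/2$. The Cauchy-Schwarz inequality, applied to $\sum_w\mathbf 1_{E_{j,w}}$ and $\mathbf 1_{V_j}$, gives
\[
 \sum_{v,w}\pr(E_{j,v}\cap E_{j,w})\ge\frac{(N\lambda p_j/2)^2}{6K\lambda p_j}=\frac{N^2\lambda p_j}{24K}.
\]
The terms with $v=w$ contribute at most $3NK\lambda p_j$, which is less than half of this bound. Divide by $p_j$, sum over $j$, and average over $v\ne w$. We find $v<w$ with
\begin{equation}\label{eq:overlap}
 \sum_j\frac{\pr(E_{j,v}\cap E_{j,w})}{p_j}\ge\frac{N\lambda}{48K}.
\end{equation}

\subsection{The Contradiction}

The events $G_j=(E_{j,w}\cap E_{j,v})\setminus\bigcup_{i>j}E_{i,v}$ are disjoint. The part removed has $\pr$-mass at most
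\[
 3K\lambda\sum_{i>j}p_i\le\frac{6K\lambda p_j}{N^2}\le\frac{\lambda p_j}{96K}.
\]
By~\eqref{eq:overlap}, it follows that $\sum_j\pr(G_j)/p_j\ge N\lambda/(96K)$.

Consider $Z=S_{j,w}\cup C_v$. Since $v<w$, all likelihood ratios of $\ex_Z$ are at most $b_{j,w}$. So $L_Z\le b_{j,w}$ by~\eqref{eq:hockey}. The $\qr$-mean of $L_Z$ on $E_{j,w}$ is $b_{j,w}$, and hence $L_Z=b_{j,w}$ throughout that event. As $G_j$ is determined by $X_Z$, we conclude that $\pr(G_j)=b_{j,w}\qr(G_j)$.

Finally, all the events $G_j$ are determined by the variables in $C_v\cup C_w$, and $H_{x_w}(\ex_{C_v\cup C_w})=\delta$. Therefore
\[
 K\lambda\delta\ge H_{x_w}(C_v\cup C_w)\ge\sum_j\bigl(\pr(G_j)-x_w\qr(G_j)\bigr)=\delta\sum_j\frac{\pr(G_j)}{b_{j,w}\,p_j}\ge\frac{\delta N\lambda}{288K}.
\]
This gives $N\le288K^2$, a contradiction.

\begin{thebibliography}{99}
\bibitem{lee} L.~K. Lee, G.~I. Webb, D.~F. Schmidt and N.~Piatkowski, ``Computing marginal and conditional divergences between decomposable models with applications,'' arXiv:2310.09129, 2023.
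\bibitem{ilw} B.~Ibinson, N.~Linden and A.~Winter, ``All inequalities for the relative entropy,'' \emph{Commun. Math. Phys.}, vol.~269, 2007. arXiv:quant-ph/0511260.
\bibitem{lmw} N.~Linden, M.~Mosonyi and A.~Winter, ``The structure of R\'enyi entropic inequalities,'' arXiv:1212.0248, 2012.
\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{hv} P.~Harremo\"es and I.~Vajda, ``On pairs of $f$-divergences and their joint range,'' arXiv:1007.0097, 2010.
\bibitem{gss} A.~Guntuboyina, S.~Saha and G.~Schiebinger, ``Sharp inequalities for $f$-divergences,'' arXiv:1302.0336, 2013.
\bibitem{kellerer} H.~G. Kellerer, ``Markov-Komposition und eine Anwendung auf Martingale,'' \emph{Math. Ann.}, vol.~198, 1972.
\bibitem{juillet} N.~Juillet, ``Peacocks parametrised by a partially ordered set,'' in \emph{S\'eminaire de Probabilit\'es XLVIII}. Springer, 2016.
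\bibitem{bfk} B.~Brooks, A.~Frankel and E.~Kamenica, ``Information hierarchies,'' \emph{Econometrica}, vol.~90, no.~5, pp.~2187--2214, 2022.
\bibitem{perkins} E.~Perkins, ``The Cereteli-Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion,'' in \emph{Seminar on Stochastic Processes, 1985}. Birkh\"auser, 1986.
\bibitem{my} D.~B. Madan and M.~Yor, ``Making Markov martingales meet marginals: with explicit constructions,'' \emph{Bernoulli}, vol.~8, 2002.
\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{cca} A.~Cichocki, S.~Cruces and S.~Amari, ``Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization,'' \emph{Entropy}, vol.~13, 2011.
\bibitem{blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.
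\bibitem{ks} D.~J. Kleitman and J.~Spencer, ``Families of $k$-independent sets,'' \emph{Discrete Math.}, vol.~6, 1973.
\end{thebibliography}

\end{document}
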